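# The Price of Strides in Multiobjective Query Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mariposa database system executes a query in "strides," sets of independent operations that must all finish before the next set begins. Papadimitriou and Yannakakis showed that the cost-delay trade-off of a query tree can be approximated arbitrarily well when the strides are given, and also when they are abolished. We ask what happens when they must be chosen, assuming unlimited parallelism and no communication delays.

We show that the best strides slow down an $n$-node query tree by a factor of $\ln n+\Theta(\log\log n)$ in the worst case. For acyclic query graphs the factor is asymptotically $\log_2 n$. Stride lengths drawn at random, without regard to the shape of the tree, approximate its trade-off over all choices of strides with no loss in cost and a factor $(1+o(1))\ln n$ in delay. No polynomial algorithm achieves $(1-\epsilon)\ln n$, unless NP has quasi-polynomial algorithms. When the delays are integers up to a constant $B\ge2$, random strides come arbitrarily close to the factor $1+\frac12+\dots+\frac1B$, and every smaller factor is NP-hard.

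## 1 Introduction

A parallel computation is easier to manage if it stops from time to time and lets everybody catch up. The convenience is paid for in waiting, and one would like to know how much waiting is unavoidable, and how much a good optimizer can remove.

The Mariposa system [SAP+] is a case in point. It groups the operations of a query into *strides*, runs one stride after another, and buys each operation from one of several bidders, each quoting a cost and a delay. Papadimitriou and Yannakakis [PY] gave an approximation scheme for the resulting trade-off when the strides are fixed. They then proposed to optimize the subdivision into strides as well, and gave a second scheme that starts from the query tree. In the model of the second scheme, however, an operation starts as soon as its own inputs are ready, so the plans it finds need not run in strides at all. This leaves two questions. How much slower do these plans become in a system that does use strides? And how well can the strides be chosen?

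In this paper we answer both. A greedy algorithm subdivides any plan for an $n$-node tree with slowdown $\ln n+O(\log\log n)$ (Theorem 1), and both terms are necessary (Theorem 3). If subqueries can be shared, the worst slowdown is larger, about $\log_2n$ (Theorem 4).

One might hope to come much closer to the best subdivision of each particular query. In the worst case, it turns out, one cannot beat drawing the lengths of the strides at random and then fitting the query into them. This method loses nothing in cost, and in delay it loses about $\ln n$ or a harmonic sum $H(\Delta)$ determined by the set $\Delta$ of delays, whichever is smaller (Theorem 5). Improving on $H(\Delta)$ is NP-hard for *every* fixed $\Delta$ with at least two elements; for delays 1 and 2, the threshold is $3/2$. Improving the constant in front of $\ln n$ would put NP in quasi-polynomial time (Theorem 6).

With one bid per operation, our problem is known in scheduling theory as unbounded parallel batching with precedence constraints. It is strongly NP-hard even for chains [CNYL]; we know of no earlier inapproximability result. The obvious subdivision by levels has slowdown at most the ratio of the longest delay to the shortest [SG]. The closest relatives of our slowdown bounds come from the study of layered permutations [BCDE, Gr, AEPV]. In our terms, those papers determine the best subdivision of the exponentially many chains with integer delays of a given total, and we borrow their "ruler" sequence and their recurrence.

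Section 2 describes the model. In Section 3 we determine the slowdown, in Section 4 we analyze random strides, and in Section 5 we show that they are optimal.

## 2 Background

### 2.1 Plans and Strides

A *query graph* is a directed acyclic graph on $n\ge 3$ operations, with edges leading from each operation to those that use its result. In a *query tree* the edges lead from children to parents. Each node has a list of bids $(c,d)$, with rational cost $c\ge0$ and delay $d>0$. A *plan* selects one bid per node. Its cost is the sum of the selected costs, and its *free delay* $D$ is the largest total delay of a path.

A *subdivision* is an ordered partition of the nodes into strides, such that every edge leads to a strictly later stride. A stride lasts as long as its slowest node, and the delay of the subdivision is the sum of these durations. The *stride delay* $D^*$ of a plan is the least delay of a subdivision. Clearly $D^*\ge D$.

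The `stride trade-off problem` asks for the Pareto curve of cost and delay over all subdivided plans. A set of subdivided plans is an *$(\alpha,\rho)$-approximation* if, for every subdivided plan with cost $c$ and delay $d$, it contains one with cost at most $\alpha c$ and delay at most $\rho d$. For trees and free delay, the corresponding $(1+\epsilon,1+\epsilon)$-approximation can be computed in time polynomial in the input and $1/\epsilon$ [PY, Theorem 7].

### 2.2 Timetables

It is convenient to choose the durations first. A *timetable* is a sequence $b=(b_1,\dots,b_t)$ of positive numbers, with *total* $\|b\|=\sum b_i$. A plan *fits* $b$ if each node can be given an index $i$ with $b_i$ at least its delay, so that indices increase strictly along edges. Thus $D^*$ is the least total of a timetable that the plan fits.

We say that $b$ *covers* a sequence $(x_1,\dots,x_k)$ if $x_j\le b_{i_j}$ for some indices $i_1<\dots<i_k$. A plan that fits a timetable also fits any timetable covering it.

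**Lemma 1** *A plan fits $b$ if and only if $b$ covers the delay sequence of every path, and this can be tested in polynomial time. For a query tree, the cheapest plan that fits $b$ can be found in polynomial time.*

**Proof.** Necessity is clear. For sufficiency, take the nodes in topological order, and give each the first sufficiently large entry after those of its predecessors. By induction, following the latest predecessor, this is the entry that the leftmost covering of some path gives to the node. Hence it exists.

For a tree, let $A(v,i)$ be the least cost of fitting the subtree of $v$ into the first $i$ entries, with $A(v,0)=\infty$. Then $A(v,i)$ is the smaller of $A(v,i-1)$ and $c+\sum_uA(u,i-1)$. Here $u$ ranges over the children of $v$, and $c$ is the least cost of a bid for $v$ with delay at most $b_i$. □

We write $\nu(i)$ for the exponent of the largest power of 2 dividing $i$. A *composition* of $R$ is a sequence of positive integers with sum $R$.

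## 3 The Price of Strides

We first show how to subdivide a given plan for a tree. Short operations are served greedily, with priority to paths that have much work left. Long ones wait for strides that come at regular intervals.

Let $\Lambda=\lceil\ln n\rceil+7$. Scale the delays so that $D=\Lambda^2$, and then raise those below $1/n$ to $1/n$. Every path now has total at most $D+1$. A node of delay $x$ is *short* if $x\le4$, and *long* otherwise. Its *factor* is $1+x$ if it is short, and $2^{\lfloor x\rfloor}$ if it is long. In both cases the factor is at most $e^x$.

We build a timetable entry by entry, keeping track of the next uncovered node on each leaf-to-root path. Whenever an entry is appended, every path whose next node has delay at most that entry advances by one node. The *weight* of an unfinished path is the product of the factors of its remaining nodes.

**Algorithm G.** Set a clock $t$ to 0, and repeat the following until all paths are finished.

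1. Consider the paths $p$ whose next node is short, with next delays $x_p$ and weights $w_p$. Let $F(d)=\sum_{x_p\le d}w_px_p/(1+x_p)$. Append the value $d\in\{x_p\}$ that maximizes $F(d)/d$, or $d=1$ if there are no such paths. Add $d$ to $t$.
2. If $t$ has just reached or passed a multiple $i\Lambda$, $i\ge1$, append $8\cdot2^{\nu(i)}$, leaving $t$ unchanged.

**Theorem 1** *For any plan for an $n$-node query tree, Algorithm G finds in polynomial time a subdivision with delay at most $(\ln n+O(\log\log n))D$.*

**Proof.** In Step 1, let $\rho$ be the maximum ratio, so that $F(y)\le\rho y$ for all $y>0$. Since $1+1/x=\frac54+\int_x^4y^{-2}dy$, we have
$$\sum_pw_p=\tfrac54F(4)+\int_{1/n}^4\frac{F(y)}{y^2}\,dy\le\rho(5+\ln4n)\le\rho\Lambda .$$
The step reduces the total weight of these paths by at least $F(d)=\rho d$. It therefore multiplies that total by at most $1-d/\Lambda\le e^{-d/\Lambda}$.

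Now suppose that a long node, of delay $x\in(4\cdot2^k,8\cdot2^k]$, becomes next on a path at clock value $t_0$. One of the multiples $i\Lambda$ in $(t_0,t_0+2^k\Lambda]$ has $\nu(i)\ge k$. So the node is covered before the clock reaches $t_0+(2^k+1)\Lambda$. For the analysis only, replace its factor on this path, while it waits, by
$$\exp\big(2^k+1-(t-t_0)/\Lambda\big).$$
This is at least 1, is at most $16^{2^k}\le2^{\lfloor x\rfloor}$, and is multiplied by $e^{-d/\Lambda}$ in each Step 1.

Let $\Phi$ be the total modified weight of the unfinished paths. Initially $\Phi\le ne^{D+1}$, and Step 2 cannot increase it. Hence $\Phi\le ne^{D+1-t/\Lambda}$ throughout. Since $\Phi\ge1$ while any path is unfinished, the final clock value is at most
$$\Lambda(D+1+\ln n)+4\le(\Lambda+1)D.$$
Step 2 therefore appends at most $2D$ entries, with total at most $8\sum_{i\le2D}2^{\nu(i)}\le16D(1+\log_22D)$. This is $O(D\log\log n)$, and Lemma 1 gives the subdivision. Each iteration advances the clock by at least $1/n$, and the weights are rationals of polynomial size. □

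Applying Algorithm G to the plans produced by [PY, Theorem 7] with accuracy $\min(\epsilon,1/\ln n)$, we obtain the following.

**Corollary 2** *For query trees, a $(1+\epsilon,\ \ln n+O(\log\log n))$-approximation to the* `stride trade-off problem` *can be computed deterministically in time polynomial in the input and $1/\epsilon$.*

For the lower bounds we need a variant of the recurrence of [AEPV].

**Lemma 2** *If $b$ covers all compositions of $R$, then $\sum_i\max(b_i-1,0)\ge(R+1)\log_2(R+1)-2R$.*

**Proof.** We use induction, the case $R=0$ being trivial. Fix an entry that is at least $R$. Let $k\le R-1$ be largest such that the entries to its left cover all compositions of $k$. If $k<R-1$, they fail to cover some composition of $k+1$. Extending that composition in all possible ways, we see that the entries to the right cover all compositions of $R-1-k$. This is trivially true also if $k=R-1$. The sum is therefore at least
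$$(R-1)+(k+1)\log_2(k+1)+(R-k)\log_2(R-k)-2(R-1),$$
and the convexity of $x\log_2x$ completes the proof. □

**Theorem 3** *There are plans for query trees with at most $n$ nodes such that $D^*/D\ge\ln n+(\log_2e-1)\ln\ln n-O(1)$.*

**Proof.** Below a root of delay $1/n$ we hang two families of chains, each chain of total delay 1. The first consists of all compositions of $R=\lfloor\frac12\log_2n\rfloor$, scaled by $1/R$. The second has, for each $1\le j\le\sqrt{n/2}$, a chain of $r_j=\lfloor n/2j^2\rfloor$ nodes of delay $1/r_j$. For large $n$ there are at most $1+R\sqrt n+\pi^2n/12\le n$ nodes.

Suppose that the plan fits $b$. By Lemma 2, $\sum\max(b_i-1/R,0)\ge\log_2R-2$. For $k\le n/2$, chain $j=\lfloor\sqrt{n/2k}\rfloor$ has at least $k$ nodes, so the $k$th largest entry of $b$ is at least $2j^2/n\ge1/k-\sqrt{8/kn}$. Summing over $R\le k\le n/2$ gives $\sum\min(b_i,1/R)\ge\ln(n/2R)-4$. The two sums add up to $\|b\|$. □

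Theorem 1 uses the fact that a tree has few paths. Without it, the leading constant changes.

**Theorem 4** *The worst value of $D^*/D$ over query graphs with at most $n$ nodes lies between $\log_2n-O(\log\log n)$ and $\lceil\log_2n\rceil+1$.*

**Proof.** For the upper bound, scale so that $D=2^k$, where $k=\lceil\log_2n\rceil$. Start every node as early as possible, so that it occupies an open subinterval of $(0,D)$. A node of delay at most 1 gets a stride of its own, located at its midpoint. Any other node joins the stride located at the integer $i$ in its interval with the largest $\nu(i)$. The interval excludes $i\pm2^{\nu(i)}$, so the delay of the node is at most $2^{\nu(i)+1}$. Ordering the strides by location respects the edges. Each of the $k$ values of $\nu$ contributes at most $D$, and the private strides contribute at most $n\le D$.

For the lower bound, let $n$ be large, $q=\lceil\log_2n\rceil$ and $R=\lfloor n/2q\rfloor$. The nodes are the intervals $[s,f]\subseteq[0,R]$ such that, for some $k\ge0$, both ends are multiples of $2^k$ and $0<f-s\le q2^k$. There are at most $2qR\le n$ of them. The delay of an interval is its length, and it has an edge to every interval that starts where it ends. Thus $D=R$.

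An integer interval of length $x$ contains a node of length at least $(1-4/q)x$: take the least $k\ge0$ with $x\le q2^k$, and round the ends inward to multiples of $2^k$. The remainder can be filled with unit intervals. Hence, if the plan fits $b$, then $b/(1-4/q)$ covers all compositions of $R$. By Lemma 2, $\|b\|\ge(1-4/q)R(\log_2R-2)$. □

## 4 Striding at Random

We now compare ourselves with $D^*$ instead of $D$. It suffices to cover a single sequence, the optimum timetable, and this can be done without knowing it.

Let $\Delta=\{d_1<\dots<d_k\}$ be the set of delays occurring in the bids. With $d_0=0$, define
$$H(\Delta)=\sum_{i=1}^k\frac{d_i-d_{i-1}}{d_i}.$$
For $\Delta=\{1,\dots,B\}$ this is the $B$th harmonic number. Let $0<\epsilon\le1$ be rational.

**Algorithm R.** For each $M\in\Delta$, set $a=\epsilon M/n$ and repeat the following $\lceil4(n\ln(k+1)+1)/\epsilon\rceil$ times.

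1. Draw $\lceil8n^2/\epsilon^2\rceil$ independent copies of a random variable $X$ that takes the values $d_i\le M$, with $\Pr[X\ge d_i]=(d_1+a)/(d_i+a)$.
2. For each prefix of this timetable, output the cheapest plan that fits it, if any, with its subdivision.

**Theorem 5** *For query trees, Algorithm R runs in time polynomial in the input and $1/\epsilon$. With probability at least $1/2$ it produces a $(1,\rho)$-approximation to the* `stride trade-off problem`*, where*
$$\rho=(1+\epsilon)^2\min\{H(\Delta),\ \ln(1+n/\epsilon)\}.$$
*The same holds for query graphs with one bid per node.*

**Proof.** The running time follows from Lemma 1. Let $b$ be the sequence of stride durations of any subdivided plan, and let $M$ be its largest entry. Suppose that we draw copies of $X$ until they cover $b$. The number $T$ of draws is a sum of geometric variables, with
$$\mathbf E\,T=\sum_j\frac{b_j+a}{d_1+a}\le\min\Big\{\frac{(1+\epsilon)\|b\|}{d_1+a},\ \frac{2n^2}{\epsilon}\Big\}.$$
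Also,
$$\mathbf E\,X=(d_1+a)\sum_{d_i\le M}\frac{d_i-d_{i-1}}{d_i+a}.$$
The last sum is at most $H(\Delta)$, and at most $\int_0^Mdx/(x+a)=\ln(1+n/\epsilon)$. By Wald's identity, the draws have expected total at most $\rho\|b\|/(1+\epsilon)$.

By Markov's inequality, one repetition contains a prefix that covers $b$ and has total at most $\rho\|b\|$, with probability at least $1-\frac1{1+\epsilon}-\frac\epsilon4\ge\frac\epsilon4$. The given plan fits this prefix, so the plan we output for it costs no more. There are at most $(k+1)^n$ sequences $b$, and so the probability that one of them is missed by all repetitions is at most $1/e$. □

With $\epsilon$ about $1/\ln n$, the factor is at most $\ln n+\ln\ln n+O(1)$. Notice that for query graphs this is smaller than the slowdown in Theorem 4.

## 5 The End of the Road

Algorithm R ignores the shape of the query when it draws its timetables. We now show that looking at the query does not improve the worst case.

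**Theorem 6** *Consider query trees that consist of chains below a root, with one bid per node.*

*(a) For every fixed finite set $\Delta$ of positive rationals and every constant $1\le\rho<H(\Delta)$, it is NP-hard to approximate $D^*$ within $\rho$ when all delays belong to $\Delta$.*

*(b) For no constant $\epsilon>0$ can $D^*$ be approximated within $(1-\epsilon)\ln n$ in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{(\log\log N)^{O(1)}})$.*

Since these instances have only one plan, no relaxation of the cost can help. The reductions also apply to randomized algorithms, under the corresponding randomized assumptions.

We shall let chains of operations with different delays play the part of different letters, so that a timetable becomes a common supersequence. Jobs of different "frequencies" are used in a similar spirit for job shops in [MS], and supersequences are related to another scheduling problem in [BKN]. The bounds of Jiang and Li [JL] for supersequences are too weak for our purpose. With $K$ letters we need a gap of nearly $K$, and for (b) we need it on instances of size $2^{o(K)}$. Lemmas 3–6 construct such instances.

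We write $T\sqsubseteq S$, and say that $S$ *contains* $T$, if $T$ is a subsequence of $S$. In Lemmas 3–5, $1/\epsilon$ is an integer and is at least 10.

### 5.1 Encoding Sets as Strings

We use two simple devices. The first is the Johnson bound. If $u$ sets of size $k$ lie in a universe of size at most $s$, and any two share at most $j<k^2/s$ elements, then
$$u\le\frac{k}{k^2/s-j}.\tag{1}$$
Indeed, the Cauchy–Schwarz inequality gives $(uk)^2/s\le uk+u^2j$.

For the second, suppose that letters are encoded by binary words of length $\ell$, and that a binary string $S$ is cut into pieces shorter than $2\ell$. The *digest* of $S$ replaces each piece by a list of the letters whose words it contains, and each cut by a *wildcard*, which can match any one letter. If $S$ contains the encoding of $T$, then the digest contains $T$. This is because each embedded word either straddles a cut or lies within a piece, and no cut or piece serves two words in this way.

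The next lemma follows the insertion-only construction of Guruswami, Haeupler and Shahrasbi [GHS], based on the words of Bukh and Ma [BM]. We give a proof because we need the dependence on $\epsilon$.

**Lemma 3** *For any alphabet $\Gamma$ with $|\Gamma|\ge2$, one can construct in time $|\Gamma|^{\mathrm{poly}(1/\epsilon)}$ binary words for its letters, with a common length $\ell$ divisible by $1/\epsilon^3$, such that any string of length at most $2(1-\epsilon)^2\ell$ contains at most $G=8/\epsilon^2$ of them.*

**Proof.** Let $\beta=\epsilon^3/8$, $R=16/\beta^2$ and $\ell_0=2(2/\epsilon)^R$. The *inner* words are $(0^r1^r)^{\ell_0/2r}$, for $r=(2/\epsilon)^i$ and $1\le i\le R$. Take two of them, with run lengths $r<r'$. Any $k$ equal symbols of the first span at least $2k-r$ positions. Summing over the $\ell_0/r'$ runs of the second, a common subsequence has length at most $(\frac12+\frac\epsilon4)\ell_0$. By (1), a string of length at most $2(1-\epsilon)\ell_0$ contains at most $4/\epsilon$ inner words.

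Next choose $|\Gamma|$ *outer* words of length $\lambda=\lceil\log_2|\Gamma|\rceil/\beta$ over $R$ symbols, no two with a common subsequence of length $\beta\lambda$. This can be done greedily, since each word excludes at most a fraction $\binom{\lambda}{\beta\lambda}^2R^{-\beta\lambda}\le2^{-\beta\lambda}\le1/|\Gamma|$ of all words. Replace their symbols by inner words, so that $\ell=\lambda\ell_0$.

Cut a string of length at most $2(1-\epsilon)^2\ell$ into at most $(1-\epsilon)\lambda$ pieces of length at most $2(1-\epsilon)\ell_0$. Its digest has at most $4\lambda/\epsilon$ ordinary positions. Each outer word it contains uses at least $\epsilon\lambda$ of these, and two words share fewer than $\beta\lambda$. By (1), there are at most $8/\epsilon^2$ such words. □

We now encode *sets*. A set of $\kappa$ elements will be almost as cheap as the empty set, but doubling the length will be nearly unavoidable if many more are to be accommodated.

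**Lemma 4** *Given a nonempty set $X$ and a number $\kappa\ge1$, there are an integer $\ell_1$ divisible by $1/\epsilon^3$ and binary strings $W(A)$, $A\subseteq X$, each computable in time $(|X|+\kappa)^{\mathrm{poly}(1/\epsilon)}$, such that:*

*(i) if $A\subseteq U$, then $W(A)\sqsubseteq W(U)$;*

*(ii) $|W(A)|\ge\ell_1$ for all $A$, and $|W(A)|\le(1+\epsilon)\ell_1$ if $|A|\le\kappa$;*

*(iii) if $|S|\le2(1-\epsilon)^3\ell_1$, then $U(S)=\{x:W(\{x\})\sqsubseteq S\}$ has $O(\kappa/\epsilon^8)$ elements.*

**Proof.** Let $h=8G/\epsilon$, and let $p$ be the least prime with $p\ge\max(|X|,h\kappa/\epsilon)$. Regard $X$ as a subset of $\mathbb F_p$. Choose a multiple $\mu$ of $1/p$ with $\epsilon/(2h\kappa)\le\mu\le\epsilon/(h\kappa)$. Identify the digits in base $B=p^2$ with the pairs $(\alpha,\alpha')\in\mathbb F_p^2$, and let $M_x$ be the set of digits with $\alpha x+\alpha'\in\{0,\dots,\mu p-1\}$. For a random digit, the events $M_x$ have probability $\mu$ and are pairwise independent.

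The numbers $0,\dots,J-1$, where $J=B^h$, are called *columns*. We say that $x$ *marks* a column if one of its $h$ digits lies in $M_x$. Let $\Gamma$ be the disjoint union of the columns and $X$. The string $Y(A)$ lists the columns in order, each followed by the elements of $A$ that mark it, in a fixed order. Let $W(A)$ be the encoding of $Y(A)$ by Lemma 3, and let $\ell_1=J\ell$. Part (i) is clear, and (ii) holds because $J\le|Y(A)|\le J(1+h\mu|A|)$.

For (iii), cut $S$ into pieces of length $2(1-\epsilon)^2\ell$, the last possibly shorter. The digest has at most $(1-\epsilon)J$ wildcards and at most $GJ$ ordinary letters. For each $x\in U(S)$, fix an embedding of $Y(\{x\})$ in it.

*Leads.* An ordinary occurrence of column $j$ that is preceded by $i$ wildcards has *lead* $j-i$. Let $O_z$ be the set of columns having an occurrence with lead $z$. Then $\sum_z|O_z|\le GJ$.

Fix $x\in U(S)$. Let $i_j$ be the number of wildcards strictly before the position matched to column $j$, and let $i_J$ be the number of all wildcards. The sequence $j-i_j$ starts at or below 0, ends at or above $\epsilon J$, and increases by at most 1 in each step. For each integer $0\le z<\epsilon J$, let $c_x(z)$ be the first $j$ at which it steps from $z$ to $z+1$. The function $c_x$ is strictly increasing. At $j=c_x(z)$ we have $i_{j+1}=i_j$, so no wildcard is available for column $j$ or for a mark following it. Thus $c_x(z)\in O_z$, and if $x$ marks this column, that copy of $x$ is matched to an ordinary occurrence of $x$.

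*Choosing a level.* A *window* of level $k$ is a set of $B^k$ columns that agree in all digits above the $k$th. Say that $z$ *splits* at level $k$ if $O_z$ has two columns in one such window with different $k$th digits. A nonempty $O_z$ causes splits at no more than $|O_z|-1$ levels. Hence there is a level $k$ at which at most $GJ/h=\epsilon J/8$ values split. Fix this level.

Let $q=\lfloor\epsilon B^k/8\rfloor\ge\epsilon B^k/16$. List the integers $0\le z<\epsilon J$ that do not split in increasing order, and divide the list into *groups* of exactly $q$, discarding the remainder. There are at least $3\epsilon J/(4q)$ groups, and $J/B^k\le\epsilon J/(8q)$ windows.

Say that $x$ *uses* a pair (group, window) if $c_x$ maps the whole group into the window. Since $c_x$ is increasing, each boundary between windows spoils at most one group. So every $x\in U(S)$ uses at least $5\epsilon J/(8q)$ pairs. On the other hand, at most $GJ/q$ pairs are used at all, since each accounts for $q$ incidences $j\in O_z$ of its own.

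*Counting the uses.* Fix a used pair. As no $z$ in the group splits, the $k$th digit of $c_x(z)$ is the same for all users $x$. Let $\pi$ be the distribution of this digit for a random $z$ in the group. Since $c_x$ is injective, each digit has probability at most $B^{k-1}/q\le16/(\epsilon B)$. The vectors $\mathbf 1_{M_x}-\mu\mathbf 1$ are orthogonal, with squared norm at most $\mu B$. By Bessel's inequality,
$$\sum_x(\pi(M_x)-\mu)^2\le\mu B\|\pi\|_2^2\le16\mu/\epsilon .$$
So at most $64/(\epsilon\mu)$ users of the pair have $\pi(M_x)<\mu/2$. Each of the other uses requires at least $\mu q/2$ ordinary occurrences of $x$ in the digest, and no occurrence serves two uses. Counting all uses, we get
$$|U(S)|\cdot\frac{5\epsilon J}{8q}\le\frac{GJ}{q}\cdot\frac{64}{\epsilon\mu}+\frac{2GJ}{\mu q}.$$
Hence $|U(S)|=O(G/(\epsilon^2\mu))=O(\kappa/\epsilon^8)$. □

### 5.2 From Equations to Strings

We use two known results. The first is Håstad's theorem [Hå] in bounded-occurrence form (see [MZ, Theorem 2.6]). Consider systems of linear equations over $\mathbb F_2$, with three variables per equation and each variable in at most 10 equations. There is an absolute constant $s<1$ such that, for every $\eta>0$, it is NP-hard to distinguish *good* systems, in which a fraction $1-\eta$ of the equations can be satisfied, from *bad* ones, in which at most a fraction $s$ can.

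The second is Raz's theorem [Raz]. If a two-prover game has value at most $1-\alpha$, where $\alpha>0$, then its $m$-fold parallel repetition has value at most $2^{-\delta m}$. Here $\delta>0$ depends only on $\alpha$ and on the number of possible answers.

Let $\#(T,S)$ be the largest $k$ such that $S$ contains the concatenation of $k$ copies of $T$. A family (multiset) of nonempty strings is *$L$-easy* if it has a common supersequence of length at most $L$. It is *$L$-hard* if, for every $S$, the average of $\#(T,S)$ over the family is at most $|S|/L$. An $L$-hard family has no common supersequence shorter than $L$.

**Lemma 5** *For a suitable constant $\eta$, a system of size $N$ can be transformed in time $N^{\mathrm{poly}(1/\epsilon)}$ into a number $L\ge1$ and a family of binary strings. The family is $L$-easy if the system is good, and $2e^{-10\epsilon}L$-hard if it is bad.*

**Proof.** Make three copies of each variable, with *colors* 1, 2 and 3. Replace each equation $x+y+z=b$ by
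$$x_1+y_2+z_3=b,\qquad y_1+z_2+x_3=b,\qquad z_1+x_2+y_3=b.$$
Call the new system $E$. Each variable still occurs at most 10 times, and a good system remains good. If all three equations hold, then the sums of the three copies satisfy the original one. So in the bad case every assignment violates at least a fraction $(1-s)/3$ of $E$.

Let $V$ be the set of the $3|E|$ occurrences of variables in $E$. Consider the following game. We pick a random equation, a random variable in it, and a random occurrence of that variable; the occurrence is then uniform in $V$. One prover receives the equation and returns a solution of it. The other receives the occurrence and returns a bit. They win if they agree on the variable.

In the bad case the value is at most $1-(1-s)/9$, as one sees by assigning to each variable the second prover's answer at a random occurrence. Let $\delta$ be Raz's constant for this bound, and fix a rational $\eta>0$ with $1+4\eta\le2^{\delta/2}$.

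*The strings.* Let $m$ be a sufficiently large constant times $\log(1/\epsilon)$, and let $Q=2m/\epsilon$. Apply Lemma 4 with $X=V^m\times\mathbb F_2^m$ and $\kappa=((1+4\eta)|V|)^m$.

Given $e=(e_1,\dots,e_m)\in E^m$, a vector $y=(y_{i,1},y_{i,2})_{i\le m}$ of integers specifies a solution of each $e_i$: the variables of colors 1 and 2 get the values $y_{i,1}$ and $y_{i,2}$ modulo 2, and the third is then determined. Let $A(e,y)$ be the set of all $(v,w)\in X$ such that, for each $i$, $v_i$ is an occurrence (anywhere in $E$) of a variable of $e_i$, and $w_i$ is its value in this solution of $e_i$.

The family has one string $T_e$ for each $e\in E^m$. It is the concatenation of the *blocks* $W(A(e,y))$, over $y\in\{0,\dots,Q-1\}^{2m}$ in lexicographic order. Let $L=(1+3\epsilon)Q^{2m}\ell_1$. The time bound follows from Lemma 4.

*Good systems.* Let $a$ be an assignment violating at most $\eta|E|$ equations. Call an occurrence *spoiled* if its variable is the color-3 variable of some violated equation. There are at most $10\eta|E|\le4\eta|V|$ of these.

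For $\tau\in\{0,\dots,Q\}^{2m}$, put $\tau_{i,3}=\tau_{i,1}+\tau_{i,2}$. Let $U_\tau$ consist of all $(v,w)$ such that, for each $i$, either $v_i$ is spoiled, or $w_i\equiv a(v_i)+\tau_{i,c}\pmod 2$, where $c$ is the color of $v_i$. Then $|U_\tau|\le\kappa$. Concatenate the strings $W(U_\tau)$ in lexicographic order. The result has length at most $(Q+1)^{2m}(1+\epsilon)\ell_1\le L$.

Given $e$, let $o\in\{0,1\}^{2m}$ list the values under $a$ of the variables of colors 1 and 2 in $e_1,\dots,e_m$. We claim that $A(e,y)\subseteq U_{y+o}$. The required congruence is immediate for colors 1 and 2. For color 3 it follows by addition if $a$ satisfies $e_i$, and otherwise the occurrence is spoiled. Since $y\mapsto y+o$ preserves lexicographic order, our string contains $T_e$.

*Bad systems.* Say that $U\subseteq X$ *serves* $e$ if $A(e,y)\subseteq U$ for some $y$. Suppose that $|U|=O(\kappa/\epsilon^8)$ and that $U$ serves a fraction $\gamma$ of $E^m$. Let $u(v)$ be the number of $w$ with $(v,w)\in U$. Its average over $V^m$ is $O(2^{\delta m/2}/\epsilon^8)$.

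In the repeated game, let the first prover answer according to such a $y$ whenever there is one, and let the second choose a random $w$ with $(v,w)\in U$. By Raz's theorem and Cauchy–Schwarz,
$$2^{-\delta m}\ge\mathbf E\big[\mathbf 1_{e\text{ served}}/u(v)\big]\ge\gamma^2/\mathbf E\,u(v).$$
By the choice of $m$, this implies $\gamma\le\epsilon$.

Now take any $S$. We may assume $|S|\ge\ell_1$, since otherwise it contains no block. Cut it into pieces of length $P=2(1-\epsilon)^3\ell_1$, the last possibly shorter. There are at most $|S|/P$ cuts and at most $3|S|/P$ pieces. In an embedding of copies of $T_e$, each block either straddles a cut or lies in a piece $S'$. In the latter case $U(S')$ serves $e$, by Lemma 4(i). No cut or piece accounts for two blocks, and by Lemma 4(iii) each $U(S')$ serves at most a fraction $\epsilon$ of $E^m$. Therefore
$$Q^{2m}\,\mathbf E_e\,\#(T_e,S)\le(1+3\epsilon)|S|/P.$$
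The lemma follows, because $(1-\epsilon)^3/(1+3\epsilon)^2\ge e^{-10\epsilon}$. □

To enlarge the alphabet we use a product, in the style of [JL]. For strings $T$ over $\Sigma$ and $T'$ over $\Sigma'$, the string $T\circ T'$ over $\Sigma\times\Sigma'$ replaces each letter $a$ of $T$ by a copy of $T'$ whose letters are tagged with $a$. The product of two families consists of all strings $T\circ T'$.

**Lemma 6** *The product of an $L$-easy and an $L'$-easy family is $LL'$-easy. The product of an $L$-hard and an $L'$-hard family is $LL'$-hard.*

**Proof.** For the first claim, take the product of the two supersequences.

For the second, let $S_a$ be the subsequence of $S$ tagged with $a$, viewed as a string over $\Sigma'$. Fix $T'$. Embed successive copies of $T'$ in each $S_a$, as far to the left as possible, and flag the positions where copies end. Every stretch of $S_a$ that contains $T'$ includes a flag. Hence the string $S'$ formed by the tags of all flagged positions satisfies $\#(T\circ T',S)\le\#(T,S')$. The average of this over $T$ is at most $|S'|/L=\sum_a\#(T',S_a)/L$. Averaging over $T'$ gives at most $|S|/(LL')$. □

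### 5.3 From Strings to Strides

**Proof of Theorem 6.** Fix a small rational $\epsilon>0$, and let $K=2^k$. Apply Lemma 5 with accuracy $1/\lceil10k/\epsilon\rceil$, and take the $k$th power of the family. In time $N^{\mathrm{poly}(k/\epsilon)}$ we obtain a family over $K$ letters and a number $L\ge1$. Its shortest common supersequence has length at most $L$ in the good case, and at least $(1-\epsilon)KL$ in the bad case.

We shall give each letter $a$ a delay $d(a)$, and choose a unit $u$ such that all the numbers $r_a=u/d(a)$ are integers. Turn each string into a chain, replacing each letter $a$ by a run of $r_a$ nodes of delay $d(a)$. Hang the chains below a root of delay at most $\epsilon u$. The same replacement turns a common supersequence into a timetable, so in the good case $D^*\le(1+\epsilon)uL$.

Conversely, suppose that the tree fits $b$. For each letter $a$, write $a$ next to every $r_a$th entry among those that are at least $d(a)$. The span of a run for $a$ includes at least $r_a$ consecutive such entries, and hence a written $a$. Successive runs of a chain have disjoint spans, so the written letters, read in order, form a common supersequence. Its length is at most
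$$\frac1u\sum_i\ \sum_{a:\,d(a)\le b_i}d(a)\le\frac{\psi\|b\|}{u},\qquad\text{where}\quad\psi=\max_{x>0}\ \frac1x\sum_{a:\,d(a)\le x}d(a).$$
So in the bad case $D^*\ge(1-\epsilon)uKL/\psi$. The two cases differ by a factor of at least $(1-\epsilon)^2K/\psi$.

For (a), give the delay $d_i$ to at most $\lceil K(d_i-d_{i-1})/(d_iH(\Delta))\rceil$ letters. These quotas add up to at least $K$. The sum in the definition of $\psi$ telescopes, and gives $\psi\le K/H(\Delta)+|\Delta|$. Give the root delay $d_1$, and let $u\ge d_1/\epsilon$ be a common multiple of the delays. With $\epsilon$ a small enough constant and $K$ a large enough one, the gap exceeds $\rho$ and the reduction is polynomial.

For (b), let $u=1$, $r_1=1$, $r_{a+1}=\lceil(1+\epsilon)r_a\rceil$ and $d(a)=1/r_a$. Then $\psi\le(1+\epsilon)/\epsilon$ and $r_K\le e^{\epsilon K}/\epsilon$. The number of nodes satisfies
$$\ln n\le\epsilon K+(\log K)^{O(1)}\ln N.$$
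Let $K$ be the least power of 2 above $(\ln\ln N)^c\ln N$. For a large enough constant $c$ and all large $N$, we get $\ln n\le(1+\epsilon)\epsilon K$. The gap is then at least
$$(1-\epsilon)^2\frac{\epsilon K}{1+\epsilon}\ge(1-\epsilon)^4\ln n,$$
and the reduction takes time $N^{(\log\log N)^{O(1)}}$. Since $\epsilon$ was arbitrary, the theorem follows. □

## 6 Conclusion

Between the two tractable problems of [PY], one with given strides and one with none, lies a problem whose approximation threshold is $\ln n$, unless NP has quasi-polynomial algorithms. Removing the barriers from a system like Mariposa thus has two separate benefits in the worst case: plans become faster by a logarithmic factor, and nearly optimal ones become easy to find. It would be interesting to know whether Theorem 6(b) holds assuming only P ≠ NP, and to determine the coefficient of $\ln\ln n$ in the slowdown of trees.

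## References

[AEPV] M. Albert, M. Engen, J. Pantone, and V. Vatter. Universal Layered Permutations. *Electronic J. Combinatorics*, 25(3), 2018.

[BCDE] M. J. Bannister, Z. Cheng, W. E. Devanny, and D. Eppstein. Superpatterns and Universal Point Sets. *J. Graph Algorithms and Applications*, 18(2), pp. 177–209, 2014.

[BKN] R. Bhatia, S. Khuller, and J. Naor. The Loading Time Scheduling Problem. *J. Algorithms*, 36(1), 2000.

[BM] B. Bukh and J. Ma. Longest Common Subsequences in Sets of Words. *SIAM J. Discrete Mathematics*, 28(4), 2014.

[CNYL] T. C. E. Cheng, C. T. Ng, J. J. Yuan, and Z. H. Liu. Single Machine Parallel Batch Scheduling Subject to Precedence Constraints. *Naval Research Logistics*, 51(7), pp. 949–958, 2004.

[GHS] V. Guruswami, B. Haeupler, and A. Shahrasbi. Optimally Resilient Codes for List-Decoding from Insertions and Deletions. *Proc. 52nd ACM Symp. on Theory of Computing*, 2020.

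[Gr] D. Gray. Bounds on Superpatterns Containing All Layered Permutations. *Graphs and Combinatorics*, 31(4), pp. 941–952, 2015.

[Hå] J. Håstad. Some Optimal Inapproximability Results. *J. ACM*, 48(4), pp. 798–859, 2001.

[JL] T. Jiang and M. Li. On the Approximation of Shortest Common Supersequences and Longest Common Subsequences. *SIAM J. Computing*, 24(5), pp. 1122–1139, 1995.

[MS] M. Mastrolilli and O. Svensson. Hardness of Approximating Flow and Job Shop Scheduling Problems. *J. ACM*, 58(5), 2011.

[MZ] D. Minzer and K. Z. Zheng. Near Optimal Alphabet-Soundness Tradeoff PCPs. *Proc. 56th ACM Symp. on Theory of Computing*, 2024. Theorem numbering as in arXiv:2404.07441.

[PY] C. H. Papadimitriou and M. Yannakakis. Multiobjective Query Optimization. *Proc. 20th ACM Symp. on Principles of Database Systems*, 2001.

[Raz] R. Raz. A Parallel Repetition Theorem. *SIAM J. Computing*, 27(3), pp. 763–803, 1998.

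[SAP+] M. Stonebraker, P. M. Aoki, et al. Mariposa: A Wide-Area Distributed Database System. *VLDB Journal*, 5(1), pp. 48–63, 1996.

[SG] A. Z. Salamon and V. Galpin. Bounds on Series-Parallel Slowdown. arXiv:0904.4512, 2009.
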